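# Finding Second-Order Stationary Points on Bounded Convex Sets: When the Rate $\epsilon^{-3}$ Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-directions method of Hallak and Teboulle drives its second-order optimality measure below $\epsilon$ in $O(\epsilon^{-3})$ iterations, on any closed convex set. We determine for which bounded sets this rate is optimal. Consider objectives with bounded gradient and bounded, Lipschitz continuous Hessian, over a family of compact convex sets of diameter at most one and of arbitrary dimensions. We prove that the worst-case number of evaluations is $\Theta(\epsilon^{-3})$ if the family is not uniformly totally bounded, and $o(\epsilon^{-3})$ if it is. The lower bound covers randomized feasible methods with exact Hessians, exact line searches and unlimited computation. For the Euclidean ball, the simplex and several other standard sets, it holds once the dimension is of order $\epsilon^{-8}$.

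**Keywords:** feasible direction methods, second-order stationarity, constrained optimization, oracle complexity, covering numbers.

## 1 Introduction

This paper studies how many evaluations are needed to reach approximate second-order stationarity in the nonconvex problem

$$\min\{f(\mathbf x):\mathbf x\in C\},\tag{P}$$

where:

- $C\subseteq\mathbb R^n$ is a known nonempty compact convex set of diameter at most $1$.
- $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable.
- On $C$, we have $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$, and $\nabla^2f$ is $1$-Lipschitz.

The Two-Directions (TD) method of Hallak and Teboulle [8] combines a first-order step with an exact line search along the feasible non-ascent direction of least curvature. Its optimality measure falls below $\epsilon$ within $O(\epsilon^{-3})$ iterations. The same dependence on the curvature tolerance appears in [10, 12] and in cubic regularization [6, 11]. In these bounds the shape of $C$ plays no role in the exponent.

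Without constraints, the exponent $3$ is sharp [1, 5, 7]. The examples extend to suitable unbounded feasible sets [6], but they need room. In the chain construction of [1, 3], each query reveals one new orthogonal step of length about $\epsilon$. A unit ball holds only about $\epsilon^{-2}$ such steps, and a simplex only about $\epsilon^{-1}$. The distance-based bound in [3] does not close this gap, since it restricts the location of a global minimizer and not the feasible set. Lower bounds on boxes in fixed dimension go back to [13], and were recently studied for second-order oracles in [15, 16]. Those works, like the logarithmic-dimension bounds of [14], concern first-order stationarity.

To our knowledge, it was therefore open whether $\epsilon^{-3}$ is optimal on a ball of fixed radius, the constraint used in the experiments of [8]. Our goal is to answer this question for every family of sets. Call a family *uniformly totally bounded* if, for each $\eta>0$, all its members can be covered by the same finite number of balls of radius $\eta$. For problem (P) and the measure of [8], we prove the following dichotomy.

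- If the family is not uniformly totally bounded, its worst-case evaluation complexity is $\Theta(\epsilon^{-3})$, and the TD method is optimal.
- If it is uniformly totally bounded, the complexity is $o(\epsilon^{-3})$.

The second statement follows from a warm start on a net, an idea due to Vavasis [13]. The main work is the lower bound. We join many short chains by a hidden path of *stations*, and each new station releases the space used by the preceding chain. Hidden paths are a classical device [9, 13], and the chains are adapted from [1, 3]. The new difficulty is that on a thin set, such as the simplex, the slope between stations must be much smaller than $\epsilon$, so the first-order test does not detect it. We add negative curvature in more coordinates than a feasible point can keep away from zero, and use the small slope to make one of these directions pass the non-ascent test. A Ramsey argument, in the spirit of [2], shows that the two mechanisms can always be balanced.

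**Paper Outline.** Section 2 defines the optimality measures and the oracle. Section 3 constructs the hard objectives. Section 4 analyzes them and proves the dichotomy. Section 5 treats standard feasible sets and discusses the scope of the results.

## 2 Preliminaries

Norms are Euclidean or the induced operator norms, unless indicated otherwise. We write $f'(\mathbf x;\mathbf d)=\langle\nabla f(\mathbf x),\mathbf d\rangle$ and $f''(\mathbf x;\mathbf d)=\langle\mathbf d,\nabla^2f(\mathbf x)\mathbf d\rangle$. A direction $\mathbf d$ is *feasible* at $\mathbf x$ if $\mathbf x+\mathbf d\in C$.

**Definition 2.1** (Optimality measures [8])**.** For $\mathbf x\in C$, let

$$S(\mathbf x)=\|\mathbf x-\mathrm P_C(\mathbf x-\nabla f(\mathbf x))\|,\qquad Q(\mathbf x)=\max\{-f''(\mathbf x;\mathbf d):\mathbf d\in C-\mathbf x,\ f'(\mathbf x;\mathbf d)\le0\},$$

and $\mathcal E(\mathbf x)=\max\{S(\mathbf x),Q(\mathbf x)\}$.

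These are the measures of [8] for the unit projected gradient step and direction radius $r=1$. Another radius changes $Q$ by a factor between $\min\{r,1\}^2$ and $1$. We also use the gap

$$G(\mathbf x)=\max\{-f'(\mathbf x;\mathbf d):\mathbf d\in C-\mathbf x\}.$$

**Lemma 2.1.** *For every $\mathbf x\in C$, we have $G(\mathbf x)\le2S(\mathbf x)$.*

*Proof.* Let $\mathbf g=\nabla f(\mathbf x)$, $\mathbf p=\mathrm P_C(\mathbf x-\mathbf g)$ and $\mathbf u\in C$. The projection inequality gives $\langle\mathbf g,\mathbf p-\mathbf u\rangle\le\langle\mathbf x-\mathbf p,\mathbf p-\mathbf u\rangle\le S(\mathbf x)$. Add to this $\langle\mathbf g,\mathbf x-\mathbf p\rangle\le S(\mathbf x)$. □

**Definition 2.2** (Evaluation complexity)**.** A *query* is a segment in $C$, possibly a single point. The oracle returns $f$, $\nabla f$ and $\nabla^2f$ at every point of the segment. Let $T(C,\epsilon)$ be the least number of queries with which some randomized method, for every $f$ as in (P), returns with probability at least $1/2$ a point of $C$ with $\mathcal E\le\epsilon$. For a family $\mathcal C$, let $T(\mathcal C,\epsilon)=\sup_{C\in\mathcal C}T(C,\epsilon)$.

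Computation between queries is free. Thus an exact line search costs one query, and a TD iteration costs at most three.

Let $\operatorname{cov}(C,\eta)$ be the least number of closed balls of radius $\eta$, centered in $C$, that cover $C$. The family $\mathcal C$ is uniformly totally bounded if $\sup_{C\in\mathcal C}\operatorname{cov}(C,\eta)<\infty$ for every $\eta>0$. Otherwise, there is an $a\in(0,1]$ such that its members contain arbitrarily large sets with pairwise distances at least $a$.

## 3 A Family of Hard Objectives

### 3.1 Regular Shadows

We build the objectives on an affine image of $C$.

**Definition 3.1** (Regular shadow)**.** Let $R\ge50$, $\rho\in(0,1]$ and let $m\ge1$ be an integer. An *$(R,\rho,m)$-regular shadow* of $C$ is a set $Y=A(C)\subseteq\mathbb R^N$, where $A$ is affine and $R$-Lipschitz, such that:

- **(Y1)** $Y$ lies in the ball $\mathbb B=\{\mathbf v:\|\mathbf v\|\le R\}$.
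- **(Y2)** $Y$ contains $\mathbf a+\mathbf b$ whenever $\|\mathbf a\|_1\le50$, $\|\mathbf b\|_\infty\le2\rho$ and $\mathbf b$ has at most $2m$ nonzero entries.
- **(Y3)** Every point of $Y$ has at most $6m$ entries of modulus $32\rho$ or more.

So $m$ is, up to constants, the number of coordinates that can have size $\rho$ at once. It is of order $\rho^{-2}$ for a ball and $\rho^{-1}$ for a simplex.

**Lemma 3.1** (Existence of shadows)**.** *Suppose that $\mathcal C$ is not uniformly totally bounded. There is an $R$ such that, for all $\rho\in(0,1]$ and $N\ge R^2/\rho^2$, some $C\in\mathcal C$ has an $(R,\rho,m)$-regular shadow in $\mathbb R^N$ for some $m$.*

*Proof.* Take $a$ as in Section 2, and set $R=300/a$ and $t=16\rho$. Below, $N_2$ is sufficiently large in terms of $N,R,\rho$, and $N_1$ is sufficiently large in terms of $N_2$.

*Step 1.* By Ramsey's theorem, some $C\in\mathcal C$ contains points $\mathbf x_0,\dots,\mathbf x_{N_1}$ whose squared pairwise distances lie in an interval $[\delta,\delta+a^2/(4N_1)]$ with $\delta\ge a^2$. The Gram matrix of the vectors $\mathbf x_i-\mathbf x_0$ is within $a^2/4$, in operator norm, of $\frac\delta2(I+\mathbf 1\mathbf 1^T)$. Its eigenvalues are therefore at least $a^2/4$. Hence a linear map of norm at most $200/a$ sends each $\mathbf x_i-\mathbf x_0$ to $100\mathbf e_i\in\mathbb R^{N_1}$. Let $Z$ be the image of $C-\mathbf x_0$.

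*Step 2.* Call an index set $I$ *positive* if some $\mathbf z\in Z$ has $z_i\ge t$ for all $i\in I$, and *negative* if some $\mathbf z\in Z$ has $z_i\le-t$ for all $i\in I$. Such sets have at most $N$ elements. Ramsey's theorem for hypergraphs yields $N_2$ indices among which both properties depend only on $|I|$. Keep only these indices.

Let $m_0$ be the largest size of a positive or negative set. Then $m_0\ge2$, because $50(\mathbf e_i+\mathbf e_j)\in Z$. Either all $m_0$-sets are positive or all are negative. Fix a corresponding witness $\mathbf z^I$ for each. By maximality, every point of $Z$ has at most $2m_0$ entries of modulus $t$ or more.

*Step 3.* Draw distinct indices $i_1,\dots,i_{2N}$ uniformly at random. Given the indices $I$ in any $m_0$ fixed positions, an index $i$ in another position satisfies $\mathbb E|z_i^I|\le R/\sqrt{N_2-m_0}$. Sum over all choices of positions. For large $N_2$, some draw has the following property: for every $m_0$-set $I$ of drawn indices, $\mathbf z^I$ has $\ell_1$-norm at most $t/2$ on the other drawn indices.

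Let $Y$ be the image of $Z$ under $\mathbf z\mapsto(z_{i_{2j}}-z_{i_{2j-1}})_{j\le N}$. The resulting map $A$ is $R$-Lipschitz, (Y1) holds, and $Y$ contains the $\ell_1$-ball of radius $100$.

Fix $m_0$ coordinates of $\mathbb R^N$ and a sign for each. Select the appropriate index from each of the corresponding pairs. The witness of the selected set maps to a point with the prescribed signs and moduli at least $t/2$ on these coordinates. Its remaining part has $\ell_1$-norm at most $t/2$. Averaging with the negative of that part gives a point of $Y$ supported on these coordinates, with the prescribed signs and moduli at least $t/4$.

As the signs vary, the convex hull of these points has support function at least $\frac t4\|\cdot\|_1$ on these coordinates. It therefore contains the cube of half-width $t/4=4\rho$. Averaging this cube with the $\ell_1$-ball proves (Y2) for $m=\lfloor m_0/2\rfloor$. Finally, a point of $Y$ has at most $2m_0\le6m$ entries of modulus $2t$ or more, which is (Y3). □

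### 3.2 The Construction

Fix an $(R,\rho,m)$-regular shadow $Y$. The construction uses constants $\mu,\kappa,\nu,w_0\in(0,1/3]$ and $M\ge4$. They depend only on $R$ and are fixed in the proof of Proposition 4.1. Assume that $\rho\le\min\{\mu,w_0/\sqrt M\}$.

Let $\bar m=\lfloor w_0^2/(M\rho^2)\rfloor$, and replace $m$ by $\min\{m,\bar m\}$. Then (Y1) and (Y2) still hold, and so does (Y3) unless $m=\bar m$. Set

$$w=\rho\sqrt{Mm},\qquad\sigma=\rho w^2=Mm\rho^3,\qquad K=\lfloor\mu/\sigma\rfloor.$$

Thus $2\rho\le w\le w_0$ and $K\ge9$.

**Coordinates.** The coordinates of $\mathbf v\in\mathbb R^N$ consist of

- *stations* $y_1,\dots,y_K$, with unit vectors $\mathbf e_1,\dots,\mathbf e_K$;
- *links* $z_{k,i}$, for $1\le k<K$ and $1\le i\le m$;
- *reserves* $s_1,\dots,s_{6m+1}$.

We take $N$ large enough to hold these, and call the other coordinates idle. By convention, $y_0=0$, $z_{k,0}=\rho$ and $z_{k,m+1}=y_{k+1}$.

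**Scalar functions.** Let $\theta$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\theta'(t)$ proportional to $e^{-1/(t(1-t))}$ on $(0,1)$. It is smooth, it is convex on $(-\infty,1/2]$, and $\theta(1-t)=1-\theta(t)$. For $0<a<b$, define the even function

$$\theta_{a,b}(t)=\theta\Big(\frac{|t|-a}{b-a}\Big).$$

Let $\psi=\theta_{1/2,1}$. Fix a smooth even $\varphi\ge0$ that equals $t^2$ on $[-1,1]$, is constant for $|t|\ge2$, and satisfies $\varphi''\ge-3$. Let $P$ be the even function with $P(0)=0$ and

$$P'(t)=-4\rho\,(1-\theta_{2w,3w}(t))\int_0^t\psi(u/\rho)\,du-\sigma\theta_{2w,3w}(t),\qquad t\ge0.$$

Then $P=0$ on $[0,\rho/2]$, and

$$P''(t)=-4\rho\psi(t/\rho)\ \text{ on }[0,2w],\qquad P'\le-\sigma\ \text{ on }[w,\infty),\qquad P'=-\sigma\ \text{ on }[1,\infty).\tag{3.1}$$

The middle bound holds because the integral is at least $w/2$ for $t\ge w$.

**Walls.** Let $\beta=\theta(1/5)/2$ and $h=\frac\beta2\theta(1/3)^{R^2}$. With $b_j=\theta_{3,6}(y_j)$ and $\tilde b_j=\theta_{2,7}(y_j)$, define

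$$\Omega(\mathbf b)=\beta\prod_{j=1}^K(1-b_j)+\sum_{j\ge i+2}b_ib_j,\qquad W=\Omega(\mathbf b),\qquad\widetilde W=\Omega(\tilde{\mathbf b}).$$

The walls are small when some station is large and no two nonconsecutive stations are large.

**Stages.** Let $g(\mathbf s)=-\rho(32\rho)^2\sum_i\varphi(s_i/(32\rho))$, which is nonpositive. Set $H_K=0$ and, for $1\le k<K$,

$$\begin{aligned}H_k={}&-\rho^3\sum_{i=1}^{m+1}\psi(z_{k,i-1}/\rho)\,\varphi(z_{k,i}/\rho)+P(y_{k+1})+\theta_{w,2w}(y_{k+1})\,g(\mathbf s)\\&+\sigma\int_0^{|y_{k-1}|}\theta_{1,2}(u)\,du-\sigma\theta_{3,8}(y_k).\end{aligned}$$

The sum is a chain that reveals the links one at a time and ends at the next station. The term $P$ raises that station, which switches on the reserves. The last two terms lower the previous station and raise the current one.

We will see that $|H_k|\le\Lambda\sigma/2$ on $\mathbb B$, for a constant $\Lambda$ depending only on $R$. With $a_k=\theta_{4,5}(y_k)$ and $a_{K+1}=0$, let

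$$V=\sum_{k=1}^Ka_k(1-a_{k+1})(H_k-\Lambda\sigma k).$$

**The objective.** Let $\mathbf v^0=8\mathbf e_1$, $B(\mathbf v)=\|\mathbf v-\mathbf v^0\|^2$, $\zeta=\theta_{h/4,h/2}$ and $\Phi(t)=\int_0^t(1-\theta_{h/2,h}(u))\,du$. Define

$$F=\Phi(W)+\mu\,\zeta(W)B+(1-\zeta(W))\big(\nu\rho\widetilde W+V\big).\tag{3.2}$$

## 4 Analysis

### 4.1 Building Blocks

**Blanket convention.** In Sections 4.1 and 4.2, the constants in $O(\cdot)$ and the positive constants denoted by $c$ depend only on $R$. In particular, they do not depend on $\mu,\kappa,\nu,w_0,M$.

**Lemma 4.1** (Walls)**.** *The following hold on $\mathbb B$.*

*(i) The functions $W,\widetilde W$ and their first three derivatives are $O(1)$.*

*(ii) If $W\le h$, then some station has modulus above $5$, and any two stations of modulus at least $4$ are consecutive.*

*(iii) If $h/4\le W\le h$, then $|\partial W/\partial y_j|\ge c$ for some $j$.*

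*Proof.* (i) At most $R^2$ stations have modulus $2$ or more, and locally the walls depend only on these.

(ii) If all stations have modulus at most $5$, then $W\ge\beta\theta(1/3)^{R^2}>h$. Two nonconsecutive stations of modulus at least $4$ give $W\ge\theta(1/3)^2>h$.

(iii) Suppose that $0<W\le h$ and $\nabla W=0$. Take $l$ with $|y_l|>5$. For $|j-l|\ge2$, we have $|y_j|<4$ and $\partial\Omega/\partial b_j\ge b_l-\beta>0$, which forces $b_j=0$. The equation $\partial W/\partial y_l=0$ then forces $b_i=1$ for some $i$. Hence $W=b_{l-1}b_{l+1}>0$. One of these two stations has modulus in $(3,4)$, and the corresponding partial derivative is nonzero. This is a contradiction.

Up to relabeling, the at most $R^2$ stations in (i) have finitely many adjacency patterns. For each pattern, $W$ is a fixed smooth function of these stations. Compactness gives the uniform bound. □

When $W\le h$, we let $k$ denote the largest index with $|y_k|\ge4$. Station $j$ is *far* if $|j-k|\ge2$. All far stations, and station $k+1$, have modulus below $4$. Also, $|y_k|>5$ or $|y_{k-1}|>5$. Consequently, near the given point,

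$$V=(1-a_k)H_{k-1}+a_kH_k-\Lambda\sigma(k-1+a_k),\tag{4.1}$$

where the first term is absent if $k=1$.

**Lemma 4.2** (Smoothness)**.** *On $\mathbb B$, we have $g=O(\sigma/M)$ and $H_k=O(\sigma)$. At points of $\mathbb B$ with $W\le h$,*

$$V=O(\mu),\qquad\nabla V=O(\rho w),\qquad\nabla^2V=O(\rho),\qquad\nabla^3V=O(1).$$

*The first three derivatives of $F$ are $O(1)$ on $\mathbb B$.*

*Proof.* The chain and $g$ are sums of $O(m)$ terms whose $j$-th derivatives are $O(\rho^{3-j})$. In each sum, a variable occurs in at most two terms. The values of the sums are thus $O(m\rho^3)=O(\sigma/M)$, and their first three derivatives are $O(\rho w)$, $O(\rho)$ and $O(1)$.

The $j$-th derivatives of $\theta_{w,2w}$ and $\theta_{2w,3w}$ are $O(w^{-j})$. Since $\sigma=\rho w^2$ and $\rho\le w$, the product rule gives the same derivative bounds for every term of $H_k$. Each term has value $O(\sigma)$. The claims on $V$ follow from (4.1) and $\sigma K\le\mu$. The claim on $F$ follows because $1-\zeta(W)$ vanishes for $W\ge h/2$. □

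Every function above except $B$ is even in each coordinate, and (Y1)–(Y3) are invariant under sign changes. When examining a point $\mathbf v\in Y$, we may therefore assume that $\mathbf v\ge0$, provided that we allow $\mathbf v^0=\pm8\mathbf e_1$. We omit $\mathbf v$ from directional derivatives.

Suppose that $W(\mathbf v)\le h$. Define the *base direction* $\mathbf d^0$ by describing the point $\mathbf v+\mathbf d^0$:

- Stations $k-1$, $k$ and $k+1$ are capped at $9$.
- Links of stages $k-1$ and $k$ that are at most $2\rho$ are kept.
- All other coordinates are set to zero.

By (Y2),

$$\mathbf v+\mathbf d^0+\mathbf a\in Y\qquad\text{whenever }\|\mathbf a\|_1\le20.\tag{4.2}$$

Put $U=W+\nu\rho\widetilde W$ and $J=\sum_{j\text{ far}}(b_j+\nu\rho\tilde b_j)$. For $k<K$, the coefficient of $g$ in (4.1) is

$$\Gamma=1-a_k+a_k\theta_{w,2w}(y_{k+1}).$$

**Lemma 4.3** (First-order estimates)**.** *Let $\mathbf v\in Y$ satisfy $\mathbf v\ge0$, $W(\mathbf v)\le h$ and $k<K$. Then:*

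*(i) $\partial W/\partial y_j\ge0$ for every far $j$, and $U'(\mathbf d^0)\le-\beta J$.*

*(ii) $V'(\mathbf d^0)\le O(\Gamma\sigma/M)$.*

*(iii) If $\Gamma>0$, some $\mathbf e'\in\{\mathbf e_k,-\mathbf e_{k-1},\mathbf e_{k+1}\}$ satisfies $U'(\mathbf e')\le O(J)$ and $V'(\mathbf e')\le-c\sigma$.*

*Proof.* (i) Both $b_k$ and $\tilde b_k$ are at least $2\beta$. So, for either wall, the partial derivative of $\Omega$ in a far argument is at least $\beta$. By convexity, $t\theta_{3,6}'(t)\ge\theta_{3,6}(t)$ and $t\theta_{2,7}'(t)\ge\theta_{2,7}(t)$ on $[0,4]$. Summing over the far stations gives the bound. Stations above $9$ do not contribute.

(ii) By (4.1), the only far or capped stations on which $V$ depends locally are $y_{k-2}$, and $y_{k-1}$ when it exceeds $9$. The function $V$ is nondecreasing in both, and $\mathbf d^0$ lowers them. It is locally independent of every link that $\mathbf d^0$ moves. A reserve contributes only if $s_i\le64\rho$, and then contributes $O(\Gamma\rho^3)$.

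(iii) If $y_k\le7$, take $\mathbf e'=\mathbf e_k$. The pair terms of $\Omega$ couple station $k$ only to far stations, so $U'(\mathbf e_k)\le O(J)$. By (3.1), (4.1) and the choice of $\Lambda$,

$$V'(\mathbf e_k)=\theta_{4,5}'(y_k)(H_k-H_{k-1}-\Lambda\sigma)-(1-a_k)\sigma-a_k\sigma\theta_{3,8}'(y_k)\le-c\sigma.$$

If $y_k>7$, the product terms of both walls vanish locally, and $V=H_k-\Lambda\sigma k$. If also $y_{k-1}\ge2$, then $\mathbf e'=-\mathbf e_{k-1}$ gives $U'(\mathbf e')\le0$ and $V'(\mathbf e')=-\sigma$.

In the remaining case, $y_k>7$ and $y_{k-1}<2$. Take $\mathbf e'=\mathbf e_{k+1}$. Since $b_{k-1}=\tilde b_{k-1}=0$, we have $U'(\mathbf e')\le O(J)$. The assumption $\Gamma>0$ forces $y_{k+1}>w\ge2\rho$. So (3.1) and $g\le0$ give $V'(\mathbf e')\le-\sigma$. □

### 4.2 No Stationary Point Before the Last Station

Let $G_F$ and $Q_F$ denote the measures $G$ and $Q$ for the function $F$ on the set $Y$.

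**Proposition 4.1.** *The constants $\mu,\kappa,\nu,w_0,M$ and a constant $c_1>0$ can be chosen, depending only on $R$, so that*

$$\max\{G_F(\mathbf v),Q_F(\mathbf v)\}\ge c_1\rho\qquad\text{for all }\mathbf v\in Y\text{ with }|y_K|<4.$$

*Proof.* We choose $\mu$ small, then $\kappa$ and $\nu$ small, then $M$ large, and finally $w_0$ small. Assume that $\mathbf v\ge0$. All feasible directions have norm at most $2R$.

*Case 1: $W\ge h/4$.* Since $W(\mathbf v^0)=0$, Lemma 4.1(i) gives $B\ge c$.

If $W\le h$, let $\bar{\mathbf d}$ equal $\mathbf d^0$, except that it leaves $y_1$ unchanged when station $1$ is far. Then $W'(\bar{\mathbf d})\le0$ by Lemma 4.3(i), and $B'(\bar{\mathbf d})\le0$ coordinate by coordinate. Take $j$ from Lemma 4.1(iii). By (4.2), the directions $\bar{\mathbf d}$ and $\bar{\mathbf d}\pm\mathbf e_j$ are feasible.

Let $L$ be a large constant depending only on $R$, and require $\mu\le1/L$.

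(a) Suppose that $\Phi'(W)\ge L\mu$. Then $W<h$, and one of the directions $\mathbf d=\bar{\mathbf d}\pm\mathbf e_j$ has $W'(\mathbf d)\le-c$. The last two terms of (3.2) have gradient $O(\mu)$. Hence $F'(\mathbf d)\le-cL\mu+O(\mu)\le-\mu$.

Otherwise $\Phi'(W)<1$. Then $W>h/2$, and $F=\Phi(W)+\mu B$ near $\mathbf v$.

(b) Suppose that $\Phi'(W)\le\mu/L$. Then $\mathbf d=\mathbf v^0-\mathbf v$ gives $F'(\mathbf d)\le O(\mu/L)-2\mu B\le-c\mu$.

(c) Suppose that $\mu/L<\Phi'(W)<L\mu$, so that $W<h$. Choose the sign with $F'(\pm\mathbf e_j)\le0$. Both $\bar{\mathbf d}$ and $\bar{\mathbf d}\pm\mathbf e_j$ are then non-ascent directions. One of them, say $\mathbf d$, has $|W'(\mathbf d)|\ge c$.

Write $\Phi'(W)=\theta(t)$ with $t=2(h-W)/h$. Since $\theta(t)<L\mu$, we can make $t$ as small as we wish by decreasing $\mu$. Convexity of $\theta$ gives $\Phi''(W)\le-2\Phi'(W)/(ht)$. For small $\mu$, therefore,

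$$F''(\mathbf d)\le\Phi'(W)\big(-c/t+O(L)\big)\le-\mu/L.$$

Since $\rho\le\mu$, this settles Case 1. In the remaining cases $W<h/4$, so $F=U+V$ near $\mathbf v$. We take $\kappa$ so small that each term $\kappa\,O(J)$ below is at most $\beta J$.

*Case 2: $W<h/4$, and either all stations are at most $6$ or two nonconsecutive stations are at least $3$.*

If all stations are at most $6$, the product term of $\widetilde W$ has derivative at most $-c$ in $y_k$. So $U'(\mathbf e_k)\le O(J)-c\nu\rho$. By Lemma 4.3(i), $\mathbf d=\mathbf d^0+\kappa\mathbf e_k$ satisfies $U'(\mathbf d)\le-c\kappa\nu\rho$.

Otherwise, some station exceeds $6$, and there are nonconsecutive $i,j$ with $y_i\ge3$ and $3\le y_j<4$. The product term of $W$ vanishes locally, so $\partial W/\partial y_j\ge0$. Moreover,

$$\partial\widetilde W/\partial y_j\ge\theta_{2,7}'(y_j)(\tilde b_i-\beta)\ge c.$$

Thus $\mathbf d=\mathbf d^0-\mathbf e_j$ satisfies $U'(\mathbf d)\le-c\nu\rho$.

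In both situations $V'(\mathbf d)=O(\rho w_0)$. For small $w_0$, we obtain $G_F\ge c\kappa\nu\rho$.

*Case 3: some station exceeds $6$, and no two nonconsecutive stations are at least $3$.* Now $W$ vanishes near $\mathbf v$. Hence $F=\nu\rho\widetilde W+V$ there, and $\nabla^2F=O(\rho)$.

Let $\mathbf e'$ be given by Lemma 4.3(iii) if $\Gamma>0$, and let $\mathbf e'=\mathbf 0$ otherwise. Put $\mathbf d^1=\mathbf d^0+\kappa\mathbf e'$. For large $M$, Lemma 4.3 yields

$$F'(\mathbf d^1)\le0,\qquad\text{and}\qquad F'(\mathbf d^1)\le-c\kappa\sigma\ \text{ if }\Gamma>0.\tag{4.3}$$

If $\Gamma\ge1/2$ and $m=\bar m$, then $\sigma\ge\rho w_0^2/2$, and (4.3) finishes the proof. In every other situation, we claim that some coordinate vector $\mathbf e$ satisfies

$$F''(\mathbf e)\le-\rho/4.\tag{4.4}$$

If $\Gamma\ge1/2$ and $m<\bar m$, then (Y3) provides a reserve $s_i<32\rho$. Its second partial derivative is $-2\rho\Gamma\le-\rho$.

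If $\Gamma<1/2$, then $a_k>1/2$ and $y_{k+1}<2w$. Suppose first that some link of stage $k$ is at most $3\rho/4$, and let $z_{k,i}$ be the first such link. Then $\psi(z_{k,i-1}/\rho)\ge1/2$ and $\psi''(z_{k,i}/\rho)\ge0$, so

$$\frac{\partial^2F}{\partial z_{k,i}^2}=-a_k\rho\big[2\psi(z_{k,i-1}/\rho)+\psi''(z_{k,i}/\rho)\varphi(z_{k,i+1}/\rho)\big]\le-\rho/2.$$

If there is no such link, then $\psi(z_{k,m}/\rho)\ge1/2$, and we use the coordinate $y=y_{k+1}$. By (3.1) and Lemma 4.2,

$$\frac{\partial^2F}{\partial y^2}=-a_k\rho\big[\psi(z_{k,m}/\rho)\varphi''(y/\rho)+4\psi(y/\rho)+O(1/M)\big].$$

The first two terms in brackets sum to at least $1$. For $y\le\rho$ this follows from $\varphi''=2$, and for $y>\rho$ from $\varphi''\ge-3$. So (4.4) holds for large $M$.

Let $\mathbf d=\mathbf d^1\pm\mathbf e$, with the sign chosen so that $F'(\pm\mathbf e)\le0$. By (4.2) and (4.3), this is a feasible non-ascent direction. Discard from $\mathbf d^0$ the links, the idle coordinates and the reserves above $64\rho$. Wherever $\mathbf d^0$ moves one of these, $F$ is locally independent of it. What remains of $\mathbf d^1$ is $\mathbf p+\mathbf q$, where:

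- $\mathbf p$ consists of $\kappa\mathbf e'$ and the remaining reserve entries, so $\|\mathbf p\|\le\kappa+64\rho\sqrt{6m+1}=\kappa+O(w_0)$.
- $\mathbf q$ is the station part of $\mathbf d^0$, so $\|\mathbf q\|\le R$.

Near $\mathbf v$, the partial derivative of $V$ in a station moved by $\mathbf q$ is $0$, $\sigma a_k$ or $\sigma(1-a_k)\theta_{1,2}(y_{k-2})$. Each of these has gradient $O(\sigma)$. Hence $\|\nabla^2F\,\mathbf q\|=O(\nu\rho+\sigma)$, and

$$F''(\mathbf d)\le-\rho/4+O\big(\rho(\kappa+\nu+w_0)\big)\le-\rho/8.$$

Thus $Q_F\ge\rho/8$. □

### 4.3 Complexity Bounds

**Theorem 4.1** (Lower bound)**.** *For each $R\ge50$ there are $\gamma,c_0,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\rho=\gamma\epsilon$. If $C$ has an $(R,\rho,m)$-regular shadow in $\mathbb R^N$ with $N\ge50R^2\rho^{-8}$, then $T(C,\epsilon)\ge c_0\epsilon^{-3}$.*

*Proof.* Let $f=\alpha F\circ A$. By Lemma 4.2, a constant $\alpha>0$ depending only on $R$ makes $f$ satisfy the assumptions of (P). Since $A(C)=Y$, we have $G=\alpha G_F\circ A$ and $Q=\alpha Q_F\circ A$. Take $\gamma=4/(\alpha c_1)$. By Proposition 4.1 and Lemma 2.1, $\mathcal E(\mathbf x)>\epsilon$ whenever $|y_K|<4$ at $A(\mathbf x)$.

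List the coordinates

$$z_{1,1},\dots,z_{1,m},\ y_2,\ z_{2,1},\dots,z_{K-1,m},\ y_K$$

as $\xi_1,\dots,\xi_\ell$. Here $\ell=(K-1)(m+1)$, so $\mu/(2M\rho^3)\le\ell\le\rho^{-3}$. Fix the positions of $y_1$ and the reserves in $\mathbb R^N$. Place $\xi_1,\dots,\xi_\ell$ in distinct, uniformly random remaining positions. This is permitted because (Y1)–(Y3) are invariant under permutations.

Let $F_j$ be obtained from $F$ by setting $\xi_{j+1},\dots,\xi_\ell$ to zero everywhere except in $B$. It depends only on the positions of $\xi_1,\dots,\xi_j$.

If $|\xi_i|<\rho/2$ for all $i\ge j$ at some point, then $F=F_j$ near that point. Indeed, outside $B$, such a small coordinate $\xi_i$ acts only through the factor $\varphi(\xi_i/\rho)$. For $i>j$, this factor is multiplied by $\psi(\xi_{i-1}/\rho)=0$ or by $\theta_{4,5}(\xi_{i-1})=0$.

Consider a method making at most $\ell-1$ queries. Pad it to exactly $\ell-1$ queries, and regard its output as query $\ell$. Run it in an auxiliary experiment in which query $j$ is answered using $\alpha F_j\circ A$. Query $j$ is then determined by the method's random choices and the positions of $\xi_1,\dots,\xi_{j-1}$. Given these, each $\xi_i$ with $i\ge j$ is uniform over at least $N-6m-2-\ell\ge32R^2\rho^{-8}$ positions.

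By (Y1), at most $8R^2\rho^{-2}$ positions have modulus $\rho/2$ or more at one of the two endpoints of the image of a query. All other positions stay below $\rho/2$ along the whole segment. So the probability that $|\xi_i|\ge\rho/2$ somewhere on query $j$, for some $i\ge j$, is at most

$$\ell^2\cdot\frac{8R^2\rho^{-2}}{32R^2\rho^{-8}}\le\frac14.$$

Outside this event, induction on $j$ shows that the auxiliary run equals the true run. Its output has $|y_K|<\rho/2$. Hence, for some fixed placement, the method succeeds with probability at most $1/4$. Therefore $T(C,\epsilon)\ge\ell$. □

The upper bound combines cubic regularization [4, 6, 11] with the warm start of [13].

**Theorem 4.2** (Upper bound)**.** *Let $\epsilon,\eta\in(0,1]$. A deterministic method finds $\mathbf x\in C$ with $S(\mathbf x)\le\epsilon^2$ and $Q(\mathbf x)\le\epsilon$ using at most*

$$\operatorname{cov}(C,\eta)+2187\,\eta^3\epsilon^{-3}+1$$

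*point queries.*

*Proof.* For $\mathbf x,\mathbf u\in C$, let

$$q_{\mathbf x}(\mathbf u)=f(\mathbf x)+f'(\mathbf x;\mathbf u-\mathbf x)+\tfrac12f''(\mathbf x;\mathbf u-\mathbf x)+\tfrac13\|\mathbf u-\mathbf x\|^3.$$

Taylor's theorem gives

$$f(\mathbf u)+\tfrac16\|\mathbf u-\mathbf x\|^3\le q_{\mathbf x}(\mathbf u)\le f(\mathbf u)+\tfrac12\|\mathbf u-\mathbf x\|^3.\tag{4.5}$$

Query the centers of a minimal $\eta$-cover. Let $\mathbf x^0$ minimize the pointwise minimum of their models over $C$. By (4.5), $f(\mathbf x^0)\le\min_Cf+\eta^3/2$.

From $\mathbf x^0$, repeatedly replace $\mathbf x$ by a minimizer $\mathbf x^+$ of $q_{\mathbf x}$ over $C$. Return $\mathbf x^+$ as soon as $\|\mathbf x^+-\mathbf x\|\le t:=\epsilon/9$. Each earlier step lowers $f$ by at least $t^3/6$. There are therefore at most $3\eta^3/t^3=2187\eta^3\epsilon^{-3}$ earlier steps.

At termination, $\mathbf x^+=\mathrm P_C(\mathbf x^+-\nabla q_{\mathbf x}(\mathbf x^+))$. Hence

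$$S(\mathbf x^+)\le\|\nabla f(\mathbf x^+)-\nabla q_{\mathbf x}(\mathbf x^+)\|\le\tfrac32t^2\le\epsilon^2.$$

Let $\mathbf d$ be a feasible non-ascent direction at $\mathbf x^+$. Then $\|\mathbf x^++t\mathbf d-\mathbf x\|\le2t$. By (4.5) and the minimality of $\mathbf x^+$,

$$f(\mathbf x^+)\le f(\mathbf x^++t\mathbf d)+4t^3\le f(\mathbf x^+)+\tfrac{t^2}2f''(\mathbf x^+;\mathbf d)+\tfrac{25}6t^3.$$

Thus $Q(\mathbf x^+)\le25t/3\le\epsilon$. □

**Theorem 4.3** (Dichotomy)**.** *Let $\mathcal C$ be a family of nonempty compact convex sets of diameter at most $1$, in Euclidean spaces of any dimensions. As $\epsilon\to0$:*

*(i) If $\mathcal C$ is not uniformly totally bounded, then $T(\mathcal C,\epsilon)=\Theta(\epsilon^{-3})$.*

*(ii) If $\mathcal C$ is uniformly totally bounded, then $T(\mathcal C,\epsilon)=o(\epsilon^{-3})$.*

*Both statements remain true if $S\le\epsilon$ is replaced by any first-order tolerance between $\epsilon^2$ and $\epsilon$.*

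*Proof.* (i) Lemma 3.1 and Theorem 4.1 give the lower bound for every small $\epsilon$. Theorem 4.2 with $\eta=1$ gives the upper bound.

(ii) Theorem 4.2 gives $\limsup_{\epsilon\to0}\epsilon^3T(\mathcal C,\epsilon)\le2187\eta^3$ for every $\eta\in(0,1]$.

The last assertion holds because the lower bound allows $S\le\epsilon$, while the upper bound achieves $S\le\epsilon^2$. □

## 5 Illustrations and Scope

### 5.1 Standard Feasible Sets

For symmetric sets, the shadow can be written down directly, and a polynomial dimension suffices.

**Corollary 5.1.** *There are absolute constants $c_0,c_2,\epsilon_0>0$ such that $T(\frac12D,\epsilon)\ge c_0\epsilon^{-3}$ whenever $\epsilon\le\epsilon_0$, $n\ge c_2\epsilon^{-8}$, and $D$ is one of the following:*

- *the unit $\ell_q$-ball in $\mathbb R^n$, for $1\le q\le2$;*
- *the unit simplex in $\mathbb R^n$;*
- *the unit nuclear-norm ball of $n\times n$ matrices;*
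- *the set of positive semidefinite $n\times n$ matrices of trace one.*

*Proof.* Let $Y$ be the $\ell_q$-ball of radius $100$, and let $m=\lfloor(25/\rho)^q/2\rfloor$. Property (Y2) holds because $50+2\rho(2m)^{1/q}\le100$. Property (Y3) holds because $(100/(32\rho))^q\le6m$. Scaling by $200$ thus handles the first set.

The other sets map onto $Y$ with $q=1$. After scaling by $200$, take differences of paired coordinates for the simplex, the diagonal for the nuclear-norm ball, and both operations for the last set. In every case $R=300$ and $N\ge\lfloor n/2\rfloor$, so Theorem 4.1 applies. □

In the setting of (P), we have $f(\mathbf x^0)-\min_Cf\le1$. The complexity theorem of [8] then gives $O(\epsilon^{-3})$ queries for the TD method with projected gradient steps. The TD method is therefore optimal, up to a constant factor, on the sets of Corollary 5.1 and on every family in Theorem 4.3(i).

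### 5.2 Scope

Some growth of the dimension is necessary. In $\mathbb R^n$ we have $\operatorname{cov}(C,\eta)\le(3/\eta)^n$. Theorem 4.2 then gives $O(\epsilon^{-3n/(n+3)})$ queries for fixed $n$, and $o(\epsilon^{-3})$ queries whenever $n=o(\log(1/\epsilon))$. We do not locate the threshold between $\log(1/\epsilon)$ and $\epsilon^{-8}$. For general families, the Ramsey argument gives no useful bound on the dimension.

The lower bound relies on the curvature test, so it makes no claim about first-order stationarity alone. All our results concern the measure $\mathcal E$ at a given accuracy. They do not concern limit points, and they do not use continuity of $Q$, which can fail [12, Remark 2.4].
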